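# Limiting Cholesky factors of longitudinal data on refining grids

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Smoothing the subdiagonals of a modified Cholesky factor treats them as curves that are sampled more densely as the number of occasions grows. We ask which curves can occur when one fixed process is measured more and more often over a fixed period. Suppose that neighbouring innovation variances are asymptotically equal, and that regression on a large fixed number of nearest predecessors is nearly as good as regression on all of them. If the subdiagonals converge, then at each time their limits belong to a one-parameter family determined by the Hurwitz zeta function. The first subdiagonal is nonnegative and determines all the others, as well as the rate of decay of the innovation variances. No stationarity, continuity or stability is assumed. Conversely, every positive Hölder continuous curve occurs as a first subdiagonal. If a fixed order of regression suffices, the subdiagonals need only be bounded and slowly varying: all but the first then tend to zero, and the first tends to zero or one under repeated halving of the spacing. An example shows that the assumption about nearest predecessors cannot be omitted from the classification.

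*Some key words*: Antedependence; Cholesky decomposition; Fixed-domain asymptotics; Hurwitz zeta function; Longitudinal study; Screening effect; Varying-coefficient regression.

## 1. INTRODUCTION

A covariance matrix $\Sigma$ of time-ordered, zero-mean measurements $y_1,\ldots,y_m$ can be described by the regressions

$$y_t=\sum_{j=1}^{t-1}\phi_{t,t-j}\,y_{t-j}+\varepsilon_t,\qquad T\Sigma T'=D. \tag{1}$$

Here $T$ is unit lower triangular with entries $-\phi_{t,t-j}$, and $D$ is diagonal with entries $\sigma_t^2=\operatorname{var}(\varepsilon_t)$. Wu & Pourahmadi (2003) proposed the model

$$\phi_{t,t-j}=f_{j,m}(t/m),\qquad \sigma_t=\sigma_m(t/m) \tag{2}$$

with smooth curves, and estimated $\Sigma$ by smoothing a few subdiagonals of $T$ and discarding the rest. Later versions use basis expansions (Huang et al., 2007) or fused penalties (Dallakyan & Pourahmadi, 2020).

Model (2) comes from time-varying autoregression (Dahlhaus, 1997), where rescaled time is a mathematical device and each $m$ has its own process. In a longitudinal study, however, a finer grid has a literal meaning: the same subjects are seen more often during the same period. The matrix for $m$ occasions is then a principal submatrix of the matrix for $km$ occasions. Which curves in (2) are compatible with this constraint? The question does not appear to have been studied.

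Very few curves are. Assume that $\sigma_{t-1}/\sigma_t\to1$, and that the full regression in (1) can be approximated by regressions of bounded order; § 2·1 gives the exact conditions. We prove that, if $\phi_{t,t-j}\to f_j(u)$ for every $j$ as $t/m\to u$, then

$$f_j(u)=F_j\{H(u)\}\qquad(j=1,2,\ldots) \tag{3}$$

for a single number $H(u)\geq0$ and explicit universal functions $F_j$. Since $F_1$ is strictly increasing, the first curve determines the rest. Every positive Hölder continuous function $H(\cdot)$ is realised by a Gaussian process. The only limits with finitely many nonzero subdiagonals are those of white noise and the random walk. When a fixed order suffices, the collapse to order one holds even for bounded, slowly varying curves that depend on $m$ and are not assumed to converge.

The nearest earlier results go from a process to its sampled form. Brockwell et al. (2013) showed that, for a stationary moving average with regularly varying spectral density, the sampled spectral density is asymptotically a sum of Hurwitz zeta functions, and they found the asymptotic innovation variance. Our family of limits is the one attached to those spectra. For stationary processes with regularly varying spectra, Stein (2002) proved a screening effect, whereby distant observations become irrelevant to prediction; see also Stein (2011). Our main theorem goes in the opposite direction, starting from the regression coefficients, and needs no spectral density. It is well known that systematic sampling usually introduces moving average terms (Wei, 1981). Within constant-coefficient models, Ferretti et al. (2022) found that schemes invariant under coarse-graining are first-order Markov or non-Markov. Our fixed-order theorem is a counterpart for an arbitrary process, with time-varying coefficients and unrestricted roots.

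There is also an analogy with tangent processes, which are self-similar and almost everywhere have stationary increments (Falconer, 2002; Shen et al., 2022). That theory assumes convergence of rescaled increments of a continuous process. Convergence of regression coefficients is a different hypothesis, because each regression involves the entire past. In § 5·2 we give a process that is exactly Brownian near $u$ but whose Cholesky rows converge to a limit outside the family (3).

In § 2 we state the conditions and describe the family. Section 3 relates the Cholesky factors on a coarse and a fine grid, by a dimension count that is the main step of the paper. The three theorems are derived in § 4, and § 5 contains consequences for estimation and the counterexample. All results concern population covariance matrices.

## 2. CHOLESKY FACTORS ON REFINING GRIDS

### 2·1. *Notation and conditions*

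Let $Y(u)$ $(0<u\leq1)$ be a zero-mean process with finite variances, and put $y_t^m=Y(t/m)$. We assume throughout that the covariance matrix $\Sigma_m$ of $(y_1^m,\ldots,y_m^m)'$ is positive definite for every $m$. Unequally spaced occasions $\chi(t/m)$, with $\chi$ fixed and increasing, are covered by applying the results to $Y\circ\chi$.

Write $T_m$, $\phi^m_{t,t-j}$, $\varepsilon_t^m$ and $\sigma_t^m$ for the quantities in (1). Let $\sigma_t^m(d)$ be the standard deviation of the error when $y_t^m$ is regressed on its $d$ nearest predecessors only.

Fix $u\in(0,1]$. A sequence of pairs $(m,t)$ is *admissible* if $m\to\infty$, $t\leq m$ and $t/m\to u$. Unless a particular sequence is named, limits and bounds refer to all admissible sequences, and $\limsup$ is the largest limit point over all of them. We use the following conditions in various combinations.

*Condition* 1. For each $j$, $\phi^m_{t,t-j}$ is bounded and $\phi^m_{t,t-j}-\phi^m_{t-1,t-1-j}\to0$.

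*Condition* 2. We have $\sigma^m_{t-1}/\sigma^m_t\to1$.

*Condition* 3. We have $\lim_{d\to\infty}\limsup\,\sigma_t^m(d)/\sigma_t^m=1$.

*Condition* 4. For each $j$, $\phi^m_{t,t-j}$ converges to a finite limit $f_j(u)$.

Conditions 1 and 2 are weak forms of (2). They hold if, near $u$, the $f_{j,m}$ are uniformly bounded and the derivatives of $f_{j,m}$ and $\log\sigma_m$ are uniformly $o(m)$. Condition 3 is a screening condition. It holds automatically if $T_m$ has a fixed number of nonzero subdiagonals, and otherwise says that antedependence models (Gabriel, 1962) of large order are good approximations. Condition 4 implies Condition 1.

We identify row $t$ of $T_m$ with $1-\sum_j\phi^m_{t,t-j}z^j$, and convergence of rows means convergence of each coefficient. For a formal power series $c(z)=\sum c_lz^l$, put $\|c\|^2=\sum c_l^2$. The series with $\|c\|<\infty$ form the Hardy space $\mathcal H^2$. We use the inner–outer factorisation, and Beurling's theorem that the polynomial multiples of an outer function in $\mathcal H^2$ are dense in $\mathcal H^2$ (Duren, 1970). Constants $C$ may change between appearances.

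### 2·2. *A one-parameter family of rows*

For $H>0$ define

$$S_H(x)=\sum_{l\in\mathbb Z}|x+l|^{-2H-1},\qquad \lambda_j(H)=\int_0^1\cos(2\pi jx)\log S_H(x)\,dx,$$

$$A_H(z)=\exp\Big\{-\sum_{j\geq1}\lambda_j(H)z^j\Big\}=1-\sum_{j\geq1}F_j(H)z^j. \tag{4}$$

Put $A_0=1$ and $F_j(0)=0$. For $0<x<1$, $S_H(x)$ is the Hurwitz sum $\zeta(2H+1,x)+\zeta(2H+1,1-x)$. By construction, $A_H$ is the outer function with $A_H(0)=1$ and $|A_H(e^{2\pi\mathrm ix})|^{-2}\propto S_H(x)$. Also $F_1=\lambda_1$.

Since $S_{1/2}(x)=\pi^2/\sin^2\pi x$, we have $A_{1/2}(z)=1-z$. Similarly $S_{3/2}(x)\propto(2+\cos2\pi x)/\sin^4\pi x$, which gives

$$A_{3/2}(z)=\frac{(1-z)^2}{1+(2-\sqrt3)z},\qquad F_1(3/2)=4-\sqrt3,\qquad F_j(3/2)=6(\sqrt3-2)^{j-1}\quad(j\geq2).$$

We establish three properties of the family. First, on $|x|\leq1/2$ the function $S_H(x)$ is bounded above and below by multiples of $|x|^{-2H-1}$. An outer function is determined by its boundary modulus, so $|A_H(z)|/|1-z|^{H+1/2}$ is bounded above and away from zero in the unit disc.

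Secondly, suppose that $H>0$ and that $A_H$ is a polynomial. Then $1/S_H$ is a trigonometric polynomial with a zero of order $2H+1$, which must be an even integer $2q$. Hence $S_H(x)=\sum(x+l)^{-2q}$. For complex $x$ in the upper half-plane this sum is a nonzero multiple of $\sum_{n\geq1}n^{2q-1}e^{2\pi\mathrm inx}$. Letting $\operatorname{Im}x\to\infty$ shows that $1/S_H$ has degree one. Its zeros therefore have order at most two, and $H=1/2$.

Thirdly, we show that $F_1$ is increasing. We have

$$S_H(x)=\frac{\pi^{H+1/2}}{\Gamma(H+1/2)}\int_0^\infty v^{H-1/2}\,\Theta(v,x)\,dv,\qquad \Theta(v,x)=\sum_le^{-\pi v(x+l)^2}.$$

By Jacobi's product formula, $\Theta(v,x)$ is a function of $v$ times

$$\prod_{n\geq1}(1+2\nu_n\cos2\pi x+\nu_n^2),\qquad \nu_n=e^{-(2n-1)\pi/v}.$$

As $\nu_n+\nu_n^{-1}$ decreases with $v$, the ratio $\Theta(v,x)/\Theta(v,x')$ is strictly increasing in $v$ whenever $0<x<x'\leq1/2$. Apart from a term free of $x$, $\partial\log S_H(x)/\partial H$ is the mean of $\log v$ under the density proportional to $v^{H-1/2}\Theta(v,x)$. By the monotone likelihood ratio property it is strictly decreasing in $x\in(0,1/2]$. It is also bounded by $C(1+|\log x|)$, locally uniformly in $H>0$. We may therefore differentiate $\lambda_1$ under the integral sign. On $(0,1/2)$ the function $\cos2\pi x$ is decreasing and has integral zero, so $F_1'$ is continuous and positive.

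As $H\to0$, $S_H(x)=|x|^{-2H-1}+H^{-1}+O(1)$ uniformly on $|x|\leq1/2$. Thus $\log(HS_H)\to0$ in $L^1$, and $F_1(H)\to0$. As $H\to\infty$, $\log S_H(x)=-(2H+1)\log|x|+O(1)$ uniformly on the same interval, and $F_1(H)\to\infty$. These facts are collected below.

**PROPOSITION 1.** *The function $F_1$ is an increasing homeomorphism of $[0,\infty)$, with a continuous positive derivative on $(0,\infty)$. The function $A_H$ is a polynomial only for $H=0$ and $H=1/2$. For $H>0$, $|A_H(z)|$ lies between two positive multiples of $|1-z|^{H+1/2}$ in the unit disc.*

## 3. RELATING COARSE AND FINE GRIDS

### 3·1. *Expansion in innovations*

Assume Conditions 1 and 2, and take an admissible sequence along which row $t$ of $T_m$ converges to $a(z)$. Row $t-l$ has the same limit for each fixed $l$. The variables $e_l=\varepsilon^m_{t-l}/\sigma^m_{t-l}$ are orthonormal.

For $X=\sum_{l=0}^{t-1}c_l^my^m_{t-l}$, put $x_l^m=E(Xe_l)/\sigma_t^m$. Expanding $X$ in the $e_l$ and substituting (1) gives

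$$c_l^m=\sum_{i=0}^lx_i^m\,\frac{\sigma_t^m}{\sigma^m_{t-i}}\,(T_m)_{t-i,t-l},\qquad \sum_l(x_l^m)^2=\frac{\operatorname{var}(X)}{(\sigma_t^m)^2}. \tag{5}$$

The first system is triangular. Its coefficients converge, and its diagonal coefficients converge to one. Hence all the $c_l^m$ converge if and only if all the $x_l^m$ do, and the limiting series then satisfy $c(z)=x(z)a(z)$.

Apply this to the error of the regression of order $d$, supposing that $\limsup\sigma_t^m(d)/\sigma_t^m$ is finite. By the second identity in (5), all the $x_l^m$ converge along a subsequence. The corresponding limit $c$ is a polynomial of degree at most $d$ with constant term one. Fatou's lemma then gives the second part of the following result.

**LEMMA 1.** *Assume Conditions 1 and 2, and let row $t$ of $T_m$ converge to $a$ along an admissible sequence.*

(i) *If the coefficients of $X$ converge to those of $c(z)$, then $E(Xe_l)/\sigma_t^m$ converges to the coefficient of $z^l$ in $c(z)/a(z)$.*

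(ii) *For each $d$ there is a polynomial $p_d$ of degree at most $d$, with $p_d(0)=1$, such that $\|p_d/a\|\leq\limsup\sigma_t^m(d)/\sigma_t^m$.*

### 3·2. *A dimension count*

Now assume Conditions 1–3 and fix an integer $k\geq2$. Take an admissible sequence along which row $t$ of $T_m$ converges to $a$ and row $kt$ of $T_{km}$ converges to $\tilde a$. Let

$$e_i=\varepsilon^m_{t-i}/\sigma^m_{t-i},\qquad \tilde e_l=\varepsilon^{km}_{kt-l}/\sigma^{km}_{kt-l}$$

be the coarse and fine standardised innovations.

The fine grid contains the coarse one, so $\sigma^{km}_{kt}/\sigma_t^m\leq1$. Pass to a subsequence along which this ratio tends to $\rho$, and put $B(z)=\rho\,a(z^k)/\tilde a(z)$. As a combination of observations on the fine grid, $\varepsilon^m_{t-i}$ has limiting coefficient series $z^{ki}a(z^k)$. By Lemma 1(i),

$$E(e_i\tilde e_l)\to B_{l-ki}, \tag{6}$$

where coefficients with negative index are zero. Bessel's inequality, applied to $\sum p_ie_i$, gives

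$$\|p(z^k)B(z)\|\leq\|p\| \tag{7}$$

for every real polynomial $p$. In particular $\|B\|\leq1$. We show that equality holds, which means that no part of a coarse innovation escapes into the distant past of the fine grid.

Fix $\eta>0$. By Condition 3, choose $d$ such that

$$\limsup\,[1-\{\sigma_t^m/\sigma_t^m(d)\}^2]<\eta.$$

The error of the regression of order $d$ has correlation $\sigma_t^m/\sigma_t^m(d)$ with the innovation $\varepsilon_t^m$. For fixed $i$ and $l$ and large $m$, each of $e_i$ and $\tilde e_l$ therefore lies within squared distance $\eta$ of the span of its own observation and the $d$ preceding observations on its own grid.

Fix $N$, and define three orthogonal projections. Let $P_c$ project onto the span of $e_0,\ldots,e_{N-1}$, and $P_f$ onto the span of $\tilde e_0,\ldots,\tilde e_{kN-1}$. Let $P$ project onto the span of $y^{km}_{kt-l}$ for $0\leq l<k(N+d)$. The range of $P$ has dimension $k(N+d)$ and contains all the spans mentioned in the previous paragraph for $i<N$ and $l<kN$. In Hilbert–Schmidt norm, for large $m$,

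$$\|(I-P)P_c\|_{\rm HS}^2\leq N\eta,\qquad \|(I-P)P_f\|_{\rm HS}^2\leq kN\eta.$$

Comparing ranks gives

$$\|(I-P_f)P\|_{\rm HS}^2=\operatorname{tr}P-\operatorname{tr}P_f+\|(I-P)P_f\|_{\rm HS}^2\leq kd+kN\eta.$$

On writing $P_c=PP_c+(I-P)P_c$, we obtain

$$\|(I-P_f)P_c\|_{\rm HS}\leq(kd+kN\eta)^{1/2}+(N\eta)^{1/2}. \tag{8}$$

By (6), the square of the left-hand side converges to

$$\sum_{i<N}\Big(1-\sum_{l<k(N-i)}B_l^2\Big)\geq N(1-\|B\|^2).$$

Divide (8) by $N^{1/2}$, and let first $N\to\infty$ and then $\eta\to0$. It follows that $\|B\|=1$.

Consequently $\rho>0$, and $\rho$ does not depend on the subsequence. Taking $p=1\pm z^i$ in (7) shows that $B$ is orthogonal to $z^{ki}B$ for all $i\geq1$. Equivalently, the Fourier coefficients of $|B|^2$ vanish at all nonzero multiples of $k$. We have proved the following lemma.

**LEMMA 2.** *Assume Conditions 1–3. Suppose that, along an admissible sequence, row $t$ of $T_m$ converges to $a$ and row $kt$ of $T_{km}$ converges to $\tilde a$. Then $b(z)=a(z^k)/\tilde a(z)$ belongs to $\mathcal H^2$, the ratio $\sigma^{km}_{kt}/\sigma_t^m$ tends to $1/\|b\|$, and*

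$$\sum_{w^k=z}|b(w)|^2=k\|b\|^2\quad\text{for almost every } z \text{ with } |z|=1. \tag{9}$$

Identity (9) has the form of the quadrature mirror condition for wavelet filters (Daubechies, 1992). Its derivation used no bound on $\operatorname{var}(y_t^m)/(\sigma_t^m)^2$, which is typically unbounded.

## 4. ASYMPTOTIC RESULTS

### 4·1. *Regressions of fixed order*

Assume Conditions 1 and 2, and suppose that $\sigma_t^m(d)/\sigma_t^m\to1$ for some fixed $d$. Then Condition 3 holds. By a diagonal argument, any admissible sequence has a subsequence along which, for every $k\geq1$, row $kt$ of $T_{km}$ converges to some $a_k$.

Lemma 1(ii) gives a polynomial $p$ of degree at most $d$ for which $p/a_k$ has constant term one and norm at most one. Thus $a_k=p$ is a polynomial, of degree $d_k\leq d$. The rational function

$$R_k(z)=1/\{a_k(z)a_k(1/z)\}$$

has exactly $2d_k$ poles in $\mathbb C\setminus\{0\}$, counted with multiplicity. It vanishes to order exactly $d_k$ at the origin. Lemma 2, applied to the grids $lm$ and $klm$, gives

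$$\sum_{w^k=z}R_{kl}(w)=C\,R_l(z),\qquad C>0. \tag{10}$$

This holds on the unit circle, and hence identically, since both sides are rational in $z$.

A pole of $R_l$ at $z\neq0$ requires a pole of $R_{kl}$, of at least the same order, at some $k$th root of $z$. Therefore $d_l\leq d_{kl}$. Choose $l$ to maximise $d_l$, and suppose that $d_l\geq2$. With $k=d_l$ we have $d_{kl}=k$, so the Taylor coefficient of $w^k$ in $R_{kl}$ is nonzero. By (10), the coefficient of $z$ in $R_l$ is then nonzero. This contradicts the fact that $R_l$ vanishes to order $d_l\geq2$. Hence every $a_k$ has degree at most one, and $\phi^m_{t,t-j}\to0$ for $j\geq2$.

For the first subdiagonal, fix $m_0$ and let $\beta_r=\phi^m_{t,t-1}$ with $m=2^rm_0$ and $t=\lceil um\rceil$. Since $\lceil2um\rceil$ is $2t-1$ or $2t$, any limit point $(\beta,\alpha)$ of $(\beta_r,\beta_{r+1})$ corresponds to $a_1=1-\beta z$ and $a_2=1-\alpha z$. In this case

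$$R_2(w)+R_2(-w)=\frac{2(1+\alpha^2)}{1+\alpha^4-\alpha^2(w^2+w^{-2})},$$

so (10) gives $\beta/(1+\beta^2)=\alpha^2/(1+\alpha^4)$. Thus $\beta\geq0$ and $\mu(\beta)=\mu(\alpha)^2$, where $\mu(x)=\min(|x|,1/|x|)$.

The numbers $\mu_r=\mu(\beta_r)\in[0,1]$ therefore satisfy $\mu_{r+1}-\mu_r^{1/2}\to0$. For any $\epsilon\in(0,1/2)$ and all large $r$, this sequence increases by at least a fixed positive amount while it is in $[\epsilon,1-\epsilon]$, and it cannot leave $[1-\epsilon,1]$. Hence $\mu_r$ tends to zero or one. As $\beta_r$ is bounded and has nonnegative limit points, the same is true of $\beta_r$. This gives the first theorem.

**THEOREM 1.** *Assume Conditions 1 and 2, and suppose that $\sigma_t^m(d)/\sigma_t^m\to1$ for some fixed $d$. Then $\phi^m_{t,t-j}\to0$ for every $j\geq2$. For each $m_0$, along $m=2^rm_0$ and $t=\lceil um\rceil$, the coefficient $\phi^m_{t,t-1}$ tends either to 0 or to 1.*

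### 4·2. *Convergent subdiagonals*

Assume Conditions 2–4. All grids now have the same limiting row $a(z)=1-\sum f_j(u)z^j$. Put $\psi=1/a$. By Lemma 2, $b_k(z)=\psi(z)/\psi(z^k)$ belongs to $\mathcal H^2$ for every $k$. We identify $\psi$ in four steps.

*Step* 1: *$\psi$ is outer.* By Lemma 1(ii) and Condition 3, for large $d$ the series $h_d=p_d\psi$ belongs to $\mathcal H^2$, with $h_d(0)=1$ and $\|h_d\|\to1$. In particular, $\psi$ has a positive radius of convergence $r$. Since $\psi(z)=b_2(z)\psi(z^2)$, we have $r\geq\min(1,r^{1/2})$, and so $r\geq1$.

Any zeros of $p_d$ in the open disc therefore cancel with zeros of $h_d$. Thus $\psi$ is the quotient of a function in $\mathcal H^2$ by a polynomial without zeros in the open disc, and it has an inner–outer factorisation. Its inner factor $\theta$ divides every $h_d$. Hence

$$1=h_d(0)\leq|\theta(0)|\,\|h_d/\theta\|=|\theta(0)|\,\|h_d\|.$$

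Letting $d\to\infty$ gives $|\theta(0)|=1$, so $\theta$ is constant.

It remains to find $S(x)=|\psi(e^{2\pi\mathrm ix})|^2$. This function is even, has period one, and is positive and finite almost everywhere. With $c_k=k\|b_k\|^2\geq k$, identity (9) becomes

$$\sum_{r=0}^{k-1}S\Big(\frac{x+r}{k}\Big)=c_kS(x)\qquad(k=2,3,\ldots). \tag{11}$$

Here and below, relations between functions hold almost everywhere. Equations (11) with $c_k=k^s$ are the Kubert identities, whose continuous solutions on $(0,1)$ were classified by Milnor (1983). We have neither continuity nor the form of $c_k$, and use positivity instead.

*Step* 2: *$S$ is locally integrable away from the integers.* Let $Z$ be the set of points of $\mathbb R/\mathbb Z$ in no neighbourhood of which $S$ is integrable. It is finite, because $|p_d|^2S$ is integrable. By (11), $kZ=Z$ for every $k$. Doubling permutes $Z$, so its points are rational. Taking $k$ to be a common denominator gives $Z\subset\{0\}$.

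*Step* 3: *removal of aliasing.* If $c_2=2$, then $\|b_2\|=b_2(0)=1$. This gives $\psi(z)=\psi(z^2)$, and so $\psi=1$ and $c_k=k$. This is the case $H=0$.

Suppose now that $c_2=2^s$ with $s>1$. By (11), the functions $G_n(x)=c_2^{-n}S(x/2^n)$ on $\mathbb R$ decrease to an even limit $G\geq0$, which satisfies $G(x/2)=c_2G(x)$. Iterating (11) with $k=2$, and using periodicity, gives

$$S(x)=\sum_{l:\,|x+l|<2^{n-1}}G_n(x+l). \tag{12}$$

Define $G^*=G_0$ on $|x|<1/2$, and $G^*=G_n$ on $2^{n-2}\leq|x|<2^{n-1}$ for $n\geq1$. Then $G_n\leq G^*$ on $|x|<2^{n-1}$. By Step 2,

$$\int_{|x|\geq1/2}G^*(x)\,dx=\sum_{n\geq1}(2/c_2)^n\int_{1/4\leq|x|<1/2}S(x)\,dx<\infty.$$

Hence $\sum_lG^*(x+l)<\infty$, and dominated convergence in (12) yields

$$S(x)=\sum_{l\in\mathbb Z}G(x+l). \tag{13}$$

*Step* 4: *$G$ is a power.* For every $k$, (11) gives $S(x/k)\leq c_kS(x)$, and hence $G(x/k)\leq c_kG(x)$. Replace $x$ by $x+l$ and sum over $l$. By (11) and (13), both sides sum to the finite value $c_kS(x)$. Therefore $G(x/k)=c_kG(x)$.

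The function $g(v)=e^{sv}G(e^v)$ is locally integrable because $G\leq G^*$, and it is not null by (13). It has period $\log2$ and satisfies

$$g(v-\log k)=k^{-s}c_k\,g(v).$$

Integration over one period gives $c_k=k^s$. Thus $g$ has the incommensurable periods $\log2$ and $\log3$, and is constant. By (13), $S\propto S_H$ with $H=(s-1)/2$, and Step 1 gives $a=A_H$. Finally, $\|b_k\|=(c_k/k)^{1/2}=k^H$. With Lemma 2 and Proposition 1, this proves the main theorem.

**THEOREM 2.** *Assume Conditions 2–4 at $u$. Then $f_1(u)\geq0$ and, with $H=F_1^{-1}\{f_1(u)\}$,*

$$f_j(u)=F_j(H)\quad(j\geq1),\qquad \sigma^{km}_{kt}/\sigma_t^m\to k^{-H}\quad(k\geq1). \tag{14}$$

By Proposition 1, every limit other than white noise has a root at $z=1$, of possibly fractional order $H+1/2$. In particular, white noise is the only stable autoregression that can occur.

### 4·3. *Existence*

White noise realises $H=0$. For the other limits, let $H(\cdot)$ be a positive Hölder continuous function on $[0,1]$, let $W$ be a Brownian motion, and put

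$$Y(u)=\int_0^u(u-v)^{H(v)-1/2}\,dW(v). \tag{15}$$

Multifractional processes with the exponent attached to the variable of integration have been studied by Ayache et al. (2018), among others. Each $\Sigma_m$ is positive definite, because each observation involves a new segment of $W$.

Fix $u\in(0,1]$, and write $h=H(u)$, $h_t=H(t/m)$ and $H_m(w)=H\{(t-w)/m\}$. The substitution $v=(t-w)/m$ identifies $m^{h_t}y^m_{t-l}$ isometrically with the element

$$g_l^m(w)=m^{h_t-H_m(w)}(w-l)^{H_m(w)-1/2}\,1(l<w<t)$$

of $L^2(0,\infty)$. We have $|h_t-H_m(w)|\leq C(w/m)^\gamma$ for some $\gamma>0$. Hence $g_l^m$ converges in $L^2(0,N)$, for every $N$, to

$$g_l(w)=(w-l)^{h-1/2}1(w>l).$$

The same bound gives $(m/w)^{h_t-H_m(w)}\leq C$ for $0<w<t$.

For a formal series $c$, write $g_c=\sum c_lg_l$, a sum that is finite on bounded intervals. Fix an integer $q>\max H$. If $c$ is a polynomial divisible by $(1-z)^q$, Taylor's theorem gives, for $w>2\deg c$,

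$$\Big|\sum_lc_lg_l^m(w)\Big|\leq Cw^{\max H-1/2-q}.$$

This bound is square integrable at infinity, so for such $c$

$$\sum_lc_lg_l^m\to g_c\quad\text{in }L^2(0,\infty). \tag{16}$$

We next minimise the $L^2$ norm $\|g_c\|_2$ over all formal series with $c_0=1$. Suppose that $\|g_c\|_2<\infty$. Restriction to $(l,l+1)$ gives

$$|c_l|\leq C\Big\{1+\sum_{i<l}|c_i|(l-i+1)^h\Big\},$$

so the $c_l$ grow at most exponentially. For large $\operatorname{Re}\xi$, the Laplace transform of $g_c$ at $\xi$ is therefore

$$\Gamma(h+1/2)\,c(e^{-\xi})\,\xi^{-h-1/2}.$$

The transform is analytic for $\operatorname{Re}\xi>0$, and its product with $\xi^{h+1/2}$ has period $2\pi\mathrm i$ there by analytic continuation. Thus $c$ converges in the unit disc, and the formula holds throughout the half-plane. Plancherel's theorem gives, for $\epsilon>0$,

$$\int_0^\infty e^{-2\epsilon w}g_c(w)^2\,dw=\Gamma(h+\tfrac12)^2\int_0^1|c(e^{-\epsilon-2\pi\mathrm ix})|^2\sum_l|\epsilon+2\pi\mathrm i(x+l)|^{-2h-1}\,dx. \tag{17}$$

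Apply Jensen's inequality to the right-hand side, and use $\int_0^1\log|c(e^{-\epsilon-2\pi\mathrm ix})|\,dx\geq\log|c_0|=0$. Letting $\epsilon\to0$, by monotone convergence,

$$\|g_c\|_2^2\geq\tau^2:=\Gamma(h+\tfrac12)^2(2\pi)^{-2h-1}\exp\Big\{\int_0^1\log S_h(x)\,dx\Big\}. \tag{18}$$

If $c$ is a polynomial divisible by $(1-z)^q$, dominated convergence in (17) gives $\|g_c\|_2=\tau\|c/A_h\|$. The function $(1-z)^q/A_h$ is outer and belongs to $\mathcal H^2$. By Beurling's theorem there are such polynomials $c^{(n)}$, with constant term one, for which $c^{(n)}/A_h\to1$ in $\mathcal H^2$. Their coefficients converge to those of $A_h$, and $\|g_{c^{(n)}}\|_2\to\tau$. Fatou's lemma and (18) now give $\|g_{A_h}\|_2=\tau$. The map $c\mapsto g_c$ is linear and injective, so $A_h$ is the unique minimiser.

Using the $c^{(n)}$ as prediction error filters in (16), we obtain

$$\limsup m^{h_t}\sigma_t^m\leq\lim_{d\to\infty}\limsup m^{h_t}\sigma_t^m(d)\leq\tau. \tag{19}$$

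If $c^m$ denotes row $t$ of $T_m$, then $\|\sum c_l^mg_l^m\|_2=m^{h_t}\sigma_t^m$, which is bounded. Restriction to $(0,1),(1,2),\ldots$ in turn shows that each $c_l^m$ is bounded. Along any subsequence with $c^m\to c$, Fatou's lemma, (18) and (19) give

$$\tau\leq\|g_c\|_2\leq\liminf m^{h_t}\sigma_t^m\leq\tau.$$

Hence $c^m\to A_h$ and $m^{h_t}\sigma_t^m\to\tau$. Condition 3 follows from (19), and Condition 2 from $m^{h_t-h_{t-1}}\to1$.

By Proposition 1, $F_1^{-1}$ maps positive Hölder continuous functions on $[0,1]$ to functions of the same kind. Together with Theorem 2, this gives the following characterisation.

**THEOREM 3.** *For every positive Hölder continuous $H(\cdot)$ on $[0,1]$, the process (15) satisfies Conditions 2–4 at every $u\in(0,1]$, with $f_j(u)=F_j\{H(u)\}$.*

*Consequently, let $f_1,f_2,\ldots$ be functions on $[0,1]$, with $f_1$ positive and Hölder continuous. They are the limiting subdiagonals of a process satisfying Conditions 2–4 throughout $(0,1]$ if and only if $f_j=F_j\circ F_1^{-1}\circ f_1$ on $(0,1]$ for every $j$.*

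We have not treated existence for curves $f_1$ that vanish at some times and are positive at others.

## 5. CONSEQUENCES AND A COUNTEREXAMPLE

### 5·1. *Implications for estimation*

The results do not contradict the error bounds of Wu & Pourahmadi (2003), which allow an unrelated matrix for each $m$. They show how little of that model remains when the matrices come from one process. For example, the time-varying first-order autoregression in their simulations has $f_1(u)=2u^2-1/2$. By Theorem 1, these matrices cannot be obtained by sampling any one process on the grids $t/m$.

Their asymptotic conditions also keep the innovation variances away from zero and infinity, as do the eigenvalue bounds of Bickel & Levina (2008). For a fixed process satisfying Conditions 2–4, the second part of (14) then forces $H=0$. Every subdiagonal tends to zero.

Under Conditions 2–4 there is only one curve to estimate in the limiting $T$. Moreover, $H$ can be read both from the first subdiagonal and from the change in innovation variance when alternate occasions are deleted, and the two readings must agree. This single curve generally produces infinitely many nonzero subdiagonals, so keeping a fixed number has a cost. We measure it by the loss used in their simulations,

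$$L_1(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log|\Sigma^{-1}\hat\Sigma|-m.$$

Assume Conditions 2–4 at $u$, with $H\notin\{0,1/2\}$, and fix $d$. By Proposition 1, $f_j(u)\neq0$ for some $j>d$. Let $\hat\Sigma$ have factors $(\hat T,\hat D)$, where $\hat T$ vanishes below its $d$th subdiagonal. With $M=D^{-1/2}T\hat T^{-1}\hat D^{1/2}$, which is lower triangular,

$$L_1(\Sigma_m,\hat\Sigma)=\sum_t\ell_t,\qquad \ell_t=M_{tt}^2-1-\log M_{tt}^2+\sum_{s<t}M_{ts}^2\geq0.$$

Suppose that $\ell_{t-j}+\cdots+\ell_t\to0$ along some admissible sequence, for some choice of such matrices $\hat\Sigma$. The diagonal block of $M$ on the indices $t-j,\ldots,t$ then tends to the identity. Diagonal blocks of triangular matrices multiply, and $\hat D^{-1/2}\hat T=M^{-1}D^{-1/2}T$. The $(t,t-j)$ entry of $\sigma_t^m\hat D^{-1/2}\hat T$ therefore tends to $-f_j(u)\neq0$. This is impossible, because that entry is zero.

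Hence there is $\delta>0$ such that $\ell_{t-j}+\cdots+\ell_t\geq\delta$ for all large $m$, all $t$ with $|t/m-u|<\delta$, and all such $\hat\Sigma$. Summing over disjoint blocks gives a bound that does not depend on the number of subjects.

**COROLLARY 1.** *Assume Conditions 2–4 at one point $u$, with $f_1(u)\notin\{0,1\}$. For each $d$ there is $c>0$ such that, for all large $m$, every positive definite $\hat\Sigma$ whose factor $\hat T$ vanishes below its $d$th subdiagonal satisfies $L_1(\Sigma_m,\hat\Sigma)\geq cm$.*

### 5·2. *A limit outside the family*

We show that Condition 3 cannot be omitted from Theorem 2. Let $W_1$ and $W_3$ be independent Gaussian white noises on $\mathbb R$. Let $J$ be the Hilbert transform, the isometry of $L^2(\mathbb R)$ with Fourier multiplier $-\mathrm i\operatorname{sgn}(x)$. For $0<\gamma<1$, define a third white noise by

$$W_2(g)=\gamma W_1(Jg)+(1-\gamma^2)^{1/2}W_3(g).$$

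Identifying intervals with their indicator functions, put

$$Y(u)=\begin{cases}W_1(0,u]&(u\leq1/2),\\ W_2(1-u,1]&(u>1/2).\end{cases}$$

On each half of the period, $Y$ is a Brownian motion.

Let $\xi_l$ and $\eta_l$ be $m^{1/2}$ times the values of $W_1$ and $W_2$ on $((l-1)/m,l/m]$. The bivariate sequence $(\xi_l,\eta_l)$ is stationary, and its law does not depend on $m$. Its spectral density matrix has unit diagonal and off-diagonal entries $\pm\mathrm i\gamma\kappa(x)$, where

$$\kappa(x)=\frac{\sin^2\pi x}{\pi^2}\sum_l\frac{\operatorname{sgn}(x+l)}{(x+l)^2}.$$

Here $|\kappa|\leq1$, $\kappa(0+)=1$ and $\kappa(1/2)=0$. The eigenvalues of the spectral density lie in $[1-\gamma,1+\gamma]$. Thus the $\xi_l$ and $\eta_l$ form a Riesz basis of their closed span, and each $\Sigma_m$ is positive definite.

Take $u\in(1/2,1)$ and put $i=m-t+1$, so that $m^{1/2}(y_t^m-y_{t-1}^m)=\eta_i$. The span of the predecessors of $y_t^m$ is contained in the closed span of all the $\xi_l$ and the $\eta_l$ with $l>i$. Since $i/m\to1-u\in(0,1/2)$, it contains $\xi_{i-N},\ldots,\xi_{i+N}$ and $\eta_{i+1},\ldots,\eta_{i+N}$ for any fixed $N$, once $m$ is large.

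After a shift of index, $m^{1/2}\varepsilon_t^m$ therefore converges in mean square to the error in predicting $\eta_0$ from all the $\xi_l$ and from $\eta_1,\eta_2,\ldots$. By the Riesz basis property, the coefficients converge too. The residual of the sequence $\eta$ after regression on the whole sequence $\xi$ has spectral density $1-\gamma^2\kappa^2$. It follows that Conditions 2 and 4 hold, with limiting row $(1-z)Q(z)$, where $Q$ is outer, $Q(0)=1$ and

$$|Q(e^{2\pi\mathrm ix})|^{-2}\propto1-\gamma^2\kappa(x)^2.$$

Since $|Q|$ is bounded above and away from zero, Proposition 1 shows that this row could equal $A_H$ only for $H=1/2$. But $A_{1/2}=1-z$ and $Q$ is not constant. The limit is therefore outside the family. We do not know the full set of limits that are possible without Condition 3.

## REFERENCES

AYACHE, A., ESSER, C. & HAMONIER, J. (2018). A new multifractional process with random exponent. *Risk Decis. Anal.* **7**, 5–29.

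BICKEL, P. J. & LEVINA, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199–227.

BROCKWELL, P. J., FERRAZZANO, V. & KLÜPPELBERG, C. (2013). High-frequency sampling and kernel estimation for continuous-time moving average processes. *J. Time Ser. Anal.* **34**, 385–404.

DAHLHAUS, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* **25**, 1–37.

DALLAKYAN, A. & POURAHMADI, M. (2020). Fused-lasso regularized Cholesky factors of large nonstationary covariance matrices of longitudinal data. arXiv:2007.11168.

DAUBECHIES, I. (1992). *Ten Lectures on Wavelets*. Philadelphia: SIAM.

DUREN, P. L. (1970). *Theory of $H^p$ Spaces*. New York: Academic Press.

FALCONER, K. J. (2002). Tangent fields and the local structure of random fields. *J. Theor. Prob.* **15**, 731–50.

FERRETTI, F., CHARDÈS, V., MORA, T., WALCZAK, A. M. & GIARDINA, I. (2022). Renormalization group approach to connect discrete- and continuous-time descriptions of Gaussian processes. *Phys. Rev.* E **105**, 044133.

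GABRIEL, K. R. (1962). Ante-dependence analysis of an ordered set of variables. *Ann. Math. Statist.* **33**, 201–12.

HUANG, J. Z., LIU, L. & LIU, N. (2007). Estimation of large covariance matrices of longitudinal data with basis function approximations. *J. Comp. Graph. Statist.* **16**, 189–209.

MILNOR, J. (1983). On polylogarithms, Hurwitz zeta functions, and the Kubert identities. *Enseign. Math.* **29**, 281–322.

SHEN, J., STOEV, S. & HSING, T. (2022). Tangent fields, intrinsic stationarity, and self-similarity. *Electron. J. Prob.* **27**; arXiv:2010.14715.

STEIN, M. L. (2002). The screening effect in kriging. *Ann. Statist.* **30**, 298–323.

STEIN, M. L. (2011). When does the screening effect hold? *Ann. Statist.* **39**, 2795–819.

WEI, W. W. S. (1981). Effect of systematic sampling on ARIMA models. *Commun. Statist.* A **10**, 2389–98.

WU, W. B. & POURAHMADI, M. (2003). Nonparametric estimation of large covariance matrices of longitudinal data. *Biometrika* **90**, 831–44.
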